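# WORST-CASE NUMBER OF STEPS OF THE DUAL METHOD FOR THE QUADRATIC SUBPROBLEM OF MINIMAX APPROXIMATION

Claude

*Autonomous unpublished manuscript*

*Summary.* Lukšan's dual method for a minimax subproblem with $m$ functions and $n$ variables terminates because no basic solution is repeated. We prove that this argument is sharp up to a factor $2^{o(m)}$, uniformly in $n$. In exact arithmetic and from a suitable starting index, the worst-case number of iterates equals, up to this factor, the largest number of nondegenerate basic solutions that a problem of the same size can have. For $n/m\to1/2$ both numbers eventually exceed $1.82^m$. For $n/m\to\nu\in(0,2/3)$ both are exponentially smaller than the number of index sets with at most $n+1$ elements. Their common growth rate is not determined for $0<\nu<1$.

*Keywords:* Minimax approximation, quadratic programming, dual method, worst case.

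*AMS Classification:* 65K05, 90C20.

## 1. INTRODUCTION

Recursive quadratic programming for minimax approximation leads to the subproblem

$$\text{minimize } \tfrac12 s^{\mathrm T}Gs+z\quad\text{subject to}\quad f_i+a_i^{\mathrm T}s\le z,\quad i\in M, \tag{1.1}$$

where $s\in\mathbb R^n$, $M$ has $m$ elements and $G$ is positive definite. With $A=[a_i]$ and $e=[1,\dots,1]^{\mathrm T}$, its dual is

$$\text{minimize } \psi(u)=\tfrac12u^{\mathrm T}A^{\mathrm T}G^{-1}Au-f^{\mathrm T}u\quad\text{subject to}\quad e^{\mathrm T}u=1,\ u\ge0. \tag{1.2}$$

Put $v=\nabla\psi(u)+ze$. The method of Lukšan [8], motivated by that of Goldfarb and Idnani [6], has the following outline.

Step 1. Choose a one-element set $I\subset M$.

Step 2. The current iterate $u$ is feasible, vanishes outside $I$, and satisfies $v_i=0$, $i\in I$, for a suitable $z$. Stop if $v\ge0$. Otherwise choose $k$ with the least $v_k$.

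Step 3. Replace $I$ by a subset of $I\cup\{k\}$, and $u$ by a vector with the properties of Step 2 and a smaller value of $\psi$. Go to Step 2.

Theorems 2.1 and 3.1 of [8] justify a particular realization of Step 3, which keeps the gradients $a_i$, $i\in I$, affinely independent. Let $T(m,n)$ be the largest number of iterates of this algorithm, over all starting indices and all problems with at most $m$ functions and $n$ variables.

Call $I$ *regular* if its gradients are affinely independent and the minimizer of $\psi$ under the conditions $e^{\mathrm T}u=1$, $u_i=0$ $(i\notin I)$ is positive on $I$. Let $B(m,n)$ be the largest number of regular sets of such a problem. Distinct iterates have distinct regular supports, so the termination proof of [8] gives

$$T(m,n)\le B(m,n)\le\sum_{j\le n+1}\binom mj. \tag{1.3}$$

For $f=0$, Steps 1–3 describe Wolfe's nearest point method [11], and the regular sets are its corrals. De Loera, Haddock and Rademacher [3] found an exponential example for a different choice of $k$. They also observed that the growth of the number of corrals was not understood beyond the binomial sum. Disser and Mosis [4] simulated the simplex method and obtained $\Omega(2^{m/2})$ iterates, with $n\approx m/2$, for the choice made in Step 2. This is the best published lower bound known to us. Such a simulation is limited by the number of vertices of a polytope with $m$ facets, which is $O(1.62^m)$ by [9]. For linear programming, the analogue of the first inequality in (1.3) is the subject of the monotone upper bound problem, where exact equality fails [10].

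We prove that

$$T(m,n)\ge 2^{-o(m)}B(m,n)\quad\text{uniformly in } n. \tag{1.4}$$

The examples have $f=0$ and a unit matrix $G$, and they work for every realization of Step 3. Hence they apply to Wolfe's method too. They give $11^{m/4-o(m)}$ iterates for $n\sim m/2$ and $7^{m/3-o(m)}$ iterates for $n\sim2m/3$. We also show that the second inequality in (1.3) loses an exponential factor when $n/m\to\nu\in(0,2/3)$.

We take many copies of an arbitrary problem and use their basic solutions as the digits of a counter. Consecutive digits may have unrelated supports and almost equal values. The passage between them is therefore guided along a polygon, and all copies share the same polygons. Section 2 provides a way of prescribing the steps. Section 3 analyses one passage, Section 4 builds the counter, and Section 5 derives the estimates.

Several ingredients are borrowed. Steering a pivot rule by scaling goes back to [7] (see also [1]), counters occur in lower bounds such as [5], and equations are replaced by penalties in [4]. The upper estimate uses the sampling argument of [2].

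## 2. ANALYSIS OF FORCED STEPS

Let $Q$ be a convex quadratic function and let $g_j$ be affine functions, possibly none. Consider the problem

$$\text{minimize } Q(u)\quad\text{subject to}\quad u\ge0,\quad g_j(u)=0\ \text{ for all } j. \tag{2.1}$$

We identify variables with their indices and write $\mathbb R^I$ for the vectors vanishing outside $I$. The variables of the current set are called *active*.

**Definition 2.1.** *A set $I$ is regular if the linear parts of the $g_j$ are independent on $\mathbb R^I$, the function $Q$ has exactly one minimizer $u^I$ on $\{u\in\mathbb R^I:g=0\}$, and $u^I$ is positive on $I$.*

For a regular set there are unique multipliers $\lambda_j$ such that $v^I=\nabla Q(u^I)+\sum\lambda_j\nabla g_j$ vanishes on $I$. For a regular $J$, an index $k\in J$, a set $F\supset J$ and a level $\ell$, consider the conditions

$$v_i^J>0\quad\text{for } i\in F\setminus J, \tag{2.2a}$$

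$$\text{every feasible } u\in\mathbb R^F \text{ with } Q(u)\le\ell \text{ is positive on } J\setminus\{k\}. \tag{2.2b}$$

**Definition 2.2.** *A step from a regular set $I$ to a regular set $J$, with entering index $k\in J\setminus I$, is forced if $J\subset I\cup\{k\}$ and (2.2) holds for $F=I\cup\{k\}$ and $\ell=Q(u^I)$.*

By (2.2a), $u^J$ is the only minimizer of $Q$ among the feasible vectors of $\mathbb R^F$. In particular, $v_k^I<0$ in a forced step.

**Lemma 2.1.** *Let convex quadratic functions $Q_\varepsilon$ converge to $Q$ and let $\Lambda_j\to\infty$ as $\varepsilon\to0$. Consider $E_\varepsilon=Q_\varepsilon+\sum\Lambda_jg_j^2$ on $u\ge0$, without equations. Let $J$ be regular for (2.1).*

(a) *For small $\varepsilon$, the set $J$ is regular for $E_\varepsilon$. The minimizer, the minimum, the gradient and the numbers $2\Lambda_jg_j$ converge to $u^J$, $Q(u^J)$, $v^J$ and $\lambda_j$.*

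(b) *Assume (2.2a). Nonnegative vectors $u_\varepsilon\in\mathbb R^F$ with $E_\varepsilon(u_\varepsilon)\le\ell+o(1)$ are bounded, and their limit points are feasible and satisfy $Q\le\ell$. Consequently, if (2.2) holds for (2.1), it holds for $E_\varepsilon$ with any level $\ell+o(1)$.*

Proof. Stationarity on $\mathbb R^J$ is the linear system
$$\Big(\nabla Q_\varepsilon+\sum\lambda_j\nabla g_j\Big)_J=0,\qquad g_j=\lambda_j/(2\Lambda_j).$$
It converges to the nonsingular Lagrange system of $u^J$. The penalty $\sum\lambda_j^2/(4\Lambda_j)$ tends to zero, and (a) follows.

Along a bounded sequence in (b) the penalty is bounded, so the limit points are feasible and satisfy $Q\le\ell$. Suppose that $u_\varepsilon$ is unbounded. On the segment from the minimizer in (a) to $u_\varepsilon$, take the point at distance one from that minimizer. By convexity its value is at most $Q(u^J)+o(1)$. A limit of these points is a second feasible minimizer in $\mathbb R^F$, which is impossible. □

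A *rule* is a pair $(\pi,j)$, where $\pi$ is an affine function and $j$ is the index *named* by the rule. It *applies* at a regular set $I$ if $\pi(u^I)>0$ and $j\notin I$.

**Theorem 2.1.** *Let $E$ be a convex quadratic function of $p$ variables whose Hessian has rank at most $p_0$. Let $\emptyset=I_0,I_1,\dots,I_\tau$ be a sequence of forced steps for $E$, without equations, and let $k_t$ enter at $I_t$. Suppose that an ordered list of $p_1$ rules, a set $X$ and weights $\sigma_i>0$, $i\in X$, satisfy the following conditions.*

(i) *At each $I_t$, $t<\tau$, either the first applicable rule names $k_t$, or no rule applies and $k_t$ is the unique minimizer of $\sigma_iv_i^{I_t}$ over $X$.*

(ii) *No rule applicable at $I_{t+1}$ names an element of $I_t\setminus I_{t+1}$.*

*Then there are a problem (1.1) with $p+p_1+1$ functions, $p_0+p_1+2$ variables, $f=0$ and unit $G$, and a starting index, for which every realization of Steps 1–3 produces more than $\tau$ iterates.*

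Proof. Write $u^t=u^{I_t}$. Lower each $\pi_l$ slightly, so that it vanishes at no $u^t$ and remains positive at the same ones. Add to $E$ a small multiple of the square of its linear part. By Lemma 2.1 the hypotheses survive, and $E$ becomes a constant plus $p_0+1$ squares of affine functions. Give the indices outside $X$ weights so small that, when no rule applies, $k_t$ minimizes $\sigma_iv_i$ among all indices. For small $\rho>0$ put

$$\tilde E(u,w)=E(u)+\rho\sum_{l=1}^{p_1}\big(w_l+\pi_l(u)-\rho^{\,l-p_1-2}u_{j_l}\big)^2 .$$

Consider the following process, started at the empty set. The variable with the least weighted derivative enters, provided that this derivative is negative. The next iterate is any nonnegative point with a smaller value that minimizes $\tilde E$ on the coordinate subspace of some subset of the enlarged set.

Only finitely many gradients can occur. We may therefore give the $w_l$ weights so large that one of them enters whenever one of them has a negative derivative. Call an iterate *settled* if none has. Let $J$ be the set of active $u$-variables of a settled iterate. Then $u$ minimizes $E+P$ on $\mathbb R^J$, and $\nabla_u\tilde E=\nabla(E+P)$, where

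$$P(u)=\rho\sum_l\big(\pi_l(u)-\rho^{\,l-p_1-2}u_{j_l}\big)_+^2 .$$

The function $P$ is convex, and $0\le P=O(\rho)$ on bounded parts of the orthant.

We claim that, for small $\rho$, the consecutive settled iterates have $J=I_t$ and $u=u^t+o(1)$, $t=0,\dots,\tau$. This is clear for $t=0$. Assume it for some $t<\tau$. For $i\notin I_t$,

$$\partial_i(E+P)=v_i^{I_t}+o(1)-2\sum_l\big(\pi_l(u^t)+o(1)\big)\rho^{\,l-p_1-1},$$

the sum being taken over the applicable rules that name $i$. By (i), $k_t$ enters.

Until the next settled iterate only variables $w_l$ enter, and $E\le E(u^t)+O(\rho)$. By (2.2b) and Lemma 2.1(b), no element of $I_{t+1}\setminus\{k_t\}$ leaves. Neither does $k_t$, since the value is already below the minimum of $E+P$ on $\mathbb R^{I_t}$.

Thus the next settled iterate has $I_{t+1}\subset J\subset I_t\cup\{k_t\}$. Its value is at most $E(u^{t+1})+O(\rho)$, whence $u=u^{t+1}+o(1)$. For $i\in J\setminus I_{t+1}$, conditions (ii) and (2.2a) would give $\partial_i(E+P)>0$. Hence $J=I_{t+1}$, and the claim is proved.

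Finally, write $\tilde E=\text{const}+\frac12\|a_0+\sum_i\tilde u_ib_i\|^2$, where $\tilde u=(u,w)$. Append a coordinate equal to $1$ to $a_0$ and equal to $0$ to every $b_i$. Put $a_i=a_0+\Lambda\sigma_ib_i$, $f=0$, and start from the index $0$.

Up to a constant, $\psi$ equals $\tilde E$ at the point whose $i$-th coordinate is $\Lambda\sigma_i$ times the $i$-th multiplier. While $0\in I$, we have $v_i=\Lambda\sigma_i\partial_i\tilde E$. The sets
$$\{\tilde u\ge0:\ u\in\mathbb R^{I_t\cup\{k_t\}},\ \tilde E(\tilde u)\le\tilde E(0)\}$$
are bounded. For large $\Lambda$ the multiplier of the index $0$ is therefore positive on all of them, and Steps 1–3 carry out the above process. □

The appended coordinate makes affinely independent gradients linearly independent. Only the nonsingular case of [8] occurs in these examples.

## 3. ANALYSIS OF A PASSAGE BETWEEN TWO BASIC SOLUTIONS

Fix a problem (1.2) with $m_0$ functions, $n_0$ variables and $B$ regular sets. Replace its equation by a large penalty. By Lemma 2.1(a) we obtain a convex function
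$$q(x)=\tfrac12x^{\mathrm T}Kx-f^{\mathrm T}x,\qquad x\in\mathbb R^{m_0},\qquad \operatorname{rank}K\le n_0+1,$$
with a new vector $f$, for which these $B$ sets are regular without equations. Their minimizers are called *digits* and form a set $D$.

A digit $d$ with support $S$ satisfies
$$d^{\mathrm T}Kd=f^{\mathrm T}d=-2q(d)=f_S^{\mathrm T}K_{SS}^{-1}f_S>0.$$
After a small perturbation of $f$, the values $q(d)$ are distinct. We order $D\cup\{0\}$ by decreasing $q$, so that $0$ comes first. After scaling $x$, we have $e^{\mathrm T}d<1$ for every digit.

Choose $\theta>0$ so small that the values of $q$ on $D\cup\{0\}$ differ by more than $9\theta$ and that, for each of these points $d$ with support $S$,

$$x\in\mathbb R^S,\ q(x)\le q(d)+\theta\quad\Longrightarrow\quad x_S>0,\ e^{\mathrm T}x<1. \tag{3.1}$$

Let $L>0$ bound all $|\partial_iq|$ on $\{x\ge0:e^{\mathrm T}x\le1\}$, and put $L'=(2m_0+1)L$.

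Let $d\in D\cup\{0\}$ precede $d'\in D$, and let $S,S'$ be their supports. In the nonnegative variables $x,c,\alpha,\gamma,s^+,s^-,y$, we study the problem

$$\begin{gathered}\text{minimize } q(x)+\theta(\gamma-\alpha)\quad\text{subject to}\\ c+e^{\mathrm T}x=1,\qquad \sum y_t=1,\qquad (x,\alpha+\kappa,\gamma)+s^+-s^-=\sum y_tP_t .\end{gathered}\tag{3.2}$$

Here $0<\kappa\le1/4$. The last $m_0+2$ equations are indexed by $1,\dots,m_0,\alpha,\gamma$. The point $P_0=(\xi^0,1,1)$ is given, with $\xi^0\le-e$. The variable $\alpha$ starts the passage, and $\gamma$ stores the temporary decrease of $q$. Put

$$Z=\{y_0,s_1^-,\dots,s_{m_0}^-,s_\alpha^+,s_\gamma^+\}.$$

The *rest set* of $d$ is $Z\cup\{c\}\cup S$. Its *starting set* is obtained by replacing $s_\alpha^+$ with $\alpha$. Both are regular, with $x=d$.

We now construct the other points $P_t$. Number $S'$ as $1,\dots,m'$. Choose numbers $\delta\gg\delta_1\gg\dots\gg\delta_{m'+1}>0$ successively, each sufficiently small. For $l\le m'$, let $\chi^l\in\mathbb R^{\{1,\dots,l\}}$ satisfy $(K\chi^l)_i=0$ for $i<l$ and $(K\chi^l)_l=1$. Then $\chi^l_l>0$. Put
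$$x^{(j)}=d'-\sum_{j<l\le m'}\delta_l\chi^l,\qquad 0\le j\le m'.$$
Let $\xi^{\rm in}$ equal $d_S+\delta K_{SS}^{-1}e$ on $S$ and $-\delta$ elsewhere. Let $\xi^{\rm out}$ equal $x^{(0)}$ on $S'$ and $-\delta$ elsewhere.

The points $P_1,P_2,\dots$ are the vertices of the following polygon in the coordinates $(\xi,\eta,\zeta)$.

1. It begins with $(\xi^{\rm in},2,1)$, $(\xi^{\rm in},3,-1)$, $(\xi^{\rm in},6,1)$. In items 2–4 the coordinate $\eta$ remains $6$.
2. For each $i\in S'\setminus S$, one segment raises $\xi_i$ from $-\delta$ to $\delta$ and lowers $\zeta$ by $2\delta L'/\theta$.
3. In $N$ equal steps, $\xi$ moves straight to the point equal to $\delta$ on $S\setminus S'$ and to $\xi^{\rm out}$ elsewhere. In each step $\zeta$ changes so that $q(\xi_+)+\theta\zeta$ falls by $\theta/(2N)$.
4. For each $i\in S\setminus S'$, one segment lowers $\xi_i$ from $\delta$ to $-\delta$ and lowers $\zeta$ by $2\delta L'/\theta$.
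5. The last two vertices are $(\xi^{\rm out},-1,2)$ and $P_*=(\xi^{\rm out},1,1+\delta_{m'+1})$.

In item 3, the derivative of $q(\xi_+)+\theta\zeta$ along a segment is at most $-\theta/(2N)+O(N^{-2})$. We fix $N$, depending only on $q$ and $\theta$, so that it is negative. Thus the number of vertices is bounded independently of $\xi^0$ and $\kappa$.

By convexity, $q(\xi_+)\le q(d)+O(\delta)$ on the polygon. Hence $\zeta\ge1/2-O(\delta)>0$ in items 2–4, and $\zeta>9$ at the end of item 4. No coordinate of $(\xi,\eta-\kappa,\zeta)$ vanishes at a vertex. Each segment contains at most one zero of a coordinate, which we call a *crossing*.

The passage has four parts.

(A) The variable $y_1$ enters, while $y_0$ and all $s_i^-$, $i\in S$, leave.

(B) The point $\sum y_tP_t$ runs along the polygon. Away from crossings, one of the three variables on the left of each of the last $m_0+2$ equations is active. It is $s^-$ when the corresponding coordinate of $(\xi,\eta-\kappa,\zeta)$ is negative, and $x_i$, $\alpha$ or $\gamma$ when it is positive. The exceptions are that $s_\gamma^+$ takes the place of $\gamma$ on the first segment, and $s_\alpha^+$ takes the place of $\alpha$ on the last. At $P_t$ the variable $y_{t+1}$ enters, and at $P_{t+1}$ the variable $y_t$ leaves. A crossing splits the segment into two steps: the old variable of its equation leaves in the first, and the new one enters in the second.

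(C) At $P_*$, the variables $s_1^-,\dots,s_{m'}^-$ enter in this order, and nothing leaves.

(D) The variable $y_0$ replaces $y_*$, and then $s_\gamma^+$ replaces $\gamma$.

**Lemma 3.1.** *Parts (A)–(D) are forced steps for (3.2), leading from the starting set of $d$ to the rest set of $d'$. Whenever some $x_i$ enters, the multipliers of the last equations satisfy*

$$\lambda_i=-L',\qquad |\lambda_j|\le L\quad(j\le m_0,\ j\ne i),\qquad\lambda_\alpha=\theta. \tag{3.3}$$

*At that set, moreover, $\lambda_j=0$ for every other inactive $x_j$.*

Proof. (A) The new set is a basis of the equations, and $x=\xi^{\rm in}_+$. The reduced derivative of $s_i^-$, $i\in S$, is $\partial_iq=\delta$. That of $y_0$ is $\theta+\delta\sum_{i\in S}(\xi^0_i-\xi_i^{\rm in})>0$. On the level set in (2.2b) we have $1\le\alpha+\kappa\le2$, so $q(x)\le q(d)+\theta$ and (3.1) applies. Also $s_\gamma^+=1$ and $s_i^-\ge\delta$ for $i\notin S$.

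(B) All the sets are bases. In each step the feasible part of $\mathbb R^F$ is a piece of a segment, on which only the entering and the leaving variable can vanish. It suffices to check that the objective has a negative derivative along the piece. We have the following upper bounds.

- In item 1 the derivative is at most $-\theta$.
- In items 2 and 4 it is at most $2\delta(L-L')$.
- In item 3 it is negative by the choice of $N$.
- On the first segment of item 5, $\zeta$ falls by more than $7$ while $\eta$ falls by $7$. On the second, $\zeta$ falls and $\alpha=0$.

(C) The vector $x^{(j)}-x^{(0)}$ is supported in $\{1,\dots,j\}$, and $\nabla q(x^{(j)})$ vanishes there. So $x^{(j)}$ is the minimizer after the $j$-th step, and for $i\le j$ the value of $s_i^-$ is $\delta_i\chi_i^i+O(\delta_{i+1})>0$. The level set of this step lies within $O(\delta_j)$ of the minimizer. This gives (2.2b), and (2.2a) is void.

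(D) The reduced derivatives of the leaving variables are $\theta\delta_{m'+1}$ and $\theta$. On the first level set, $q(x)\le q(d')+\theta\delta_{m'+1}$. Therefore $x>\xi^{\rm out}\ge\xi^0$, and all $s_i^-$ are positive. On the second, $q(x)\le q(d')+\theta$ and $x>\xi^0$. In both cases (3.1) completes the proof of (2.2b).

A variable $x_i$ enters only at a crossing in item 2, where $\alpha$ and $\gamma$ are active. Thus $\lambda_\alpha=\theta$ and $\lambda_\gamma=-\theta$. The multiplier of the first equation is zero because $c$ is active. For $j\ne i$, either $x_j$ is active and $\lambda_j=-\partial_jq$, or $s_j^-$ is active and $\lambda_j=0$. Both $y_t$ and $y_{t+1}$ are active, so $\lambda^{\mathrm T}(P_{t+1}-P_t)=0$. This gives $\lambda_i=-L'$. □

## 4. CONSTRUCTION OF THE EXAMPLE

Let $r$ be a multiple of $B$. For $b=1,\dots,r$, introduce a *block* of variables $x^b\in\mathbb R^{m_0}$, $c_b,o_b,\alpha_b,\gamma_b$, and put $\bar c_b=c_b+e^{\mathrm T}x^b$. A block is *empty* if all its variables vanish. It *holds* $d\in D\cup\{0\}$ if $x^b=d$ and $\bar c_b=o_b=1$.

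Divide the blocks into *groups* of $B$ consecutive ones. A *word* is a sequence $W=(d_1,\dots,d_j)$ of distinct elements of $D\cup\{0\}$ in which only $d_j$ may be $0$. A group holds $W$ if its $j$ highest blocks hold $d_1,\dots,d_j$, read downwards, and the others are empty. The *successor* of $W$, if it exists, is the first digit after $d_j$ that does not occur in $W$.

Let $\mu$ be the arithmetic mean of the digits, and define the linear map $\Phi$ by

$$\begin{aligned}\Phi_i&=\sum_b\big(x_i^b-2\bar c_b+(2-\mu_i)o_b\big),\qquad i\le m_0,\\ \Phi_\alpha&=\sum_b\Big(\alpha_b+\frac{\bar c_b+o_b}{8r}\Big),\qquad \Phi_\gamma=\sum_b\gamma_b.\end{aligned}\tag{4.1}$$

A group holding a permutation of $D$ contributes nothing to $\Phi_i$. This is why the number of polygons will not depend on $r$.

For each word $W$ with a successor $d'$, put $O_W=d_1+\dots+d_{j-1}-j\mu$. Take the polygon of Section 3 from $d_j$ to $d'$ with $\xi^0=-20re-O_W\le-e$, and translate it by $(O_W,0,0)$. All the polygons then have the same point $P_0=(-20re,1,1)$. We introduce one variable $y_0$ for this point and a separate $y_t$ for every vertex of every polygon. These variables and $s^\pm\in\mathbb R^{m_0+2}$ are called *shared*. Put

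$$g_0=\sum y_t-1,\qquad (g_1,\dots,g_{m_0},g_\alpha,g_\gamma)=\Phi+s^+-s^--P_0-\sum_{t\ne0}y_t(P_t-P_0).$$

With $\omega_b=\varepsilon^{2(r-b+1)}$, define

$$E=\sum_j\Gamma_jg_j^2+\sum_b\omega_b\Big[q(x^b)+\theta(\gamma_b-\alpha_b)+\frac{2(\bar c_b-1)^2+(o_b-1)^2}{\varepsilon}\Big]. \tag{4.2}$$

Each variable of $Z$ occurs in exactly one $g_j$. Choose the constants $\Gamma_j>0$ so that the numbers $\Gamma_jg_j(0)^2$ decrease strictly in the order in which $Z$ is listed.

**Sequence 4.1.**

Step 1. The variables of $Z$ enter in their order.

Step 2. If some block is empty, let $b$ be the highest one; $c_b$ and then $o_b$ enter, so that $b$ holds $0$. If no block is empty, let $b$ be the lowest block such that $b-1$ lies in the same group and holds a later digit than $b$. If there is no such block, stop.

Step 3. The variable $\alpha_b$ enters, while $s_\alpha^+$ and all the variables of lower blocks leave.

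Step 4. Parts (A)–(D) are carried out in block $b$, along the polygon of the word now held by its group. Go to Step 2.

This is the usual lexicographic enumeration of permutations, applied to all groups. It passes through each of the $(B!)^{r/B}$ assignments of permutations of $D$ to the groups.

**Lemma 4.1.** *For small $\varepsilon$, all the steps of Sequence 4.1 are forced for $E$. Let $X$ consist of the variables $x_j^b$, with weights $1/\omega_b$. Whenever an element of $X$ enters, it is the unique minimizer of the weighted derivative over $X$.*

Proof. In Step 1 the objective is separable. Annulling an earlier variable costs more than the entering one can gain, so these steps are forced.

In the remaining steps, restrict every block $b'>b$ to its active variables. If it holds $d$, then $q(x^{b'})-q(d)$ is a positive definite form in $x^{b'}-d$. After dividing $E$ by $\omega_b/\varepsilon$ or by $\omega_b$ and subtracting a constant, we may apply Lemma 2.1. The equations of the limit problem include $g=0$ and fix all the higher blocks.

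For the two additions in Step 2, divide by $\omega_b/\varepsilon$. The limit objective is $2(\bar c_b-1)^2+(o_b-1)^2$. On both level sets $\bar c_b,o_b\le2$, and on the second $c_b>0$. Hence $\Phi_\alpha\le1/2$ and $\Phi_i\ge-4r$, so all the variables of $Z$ are positive.

For Steps 3 and 4, divide by $\omega_b$. The limit objective is $q(x^b)+\theta(\gamma_b-\alpha_b)$, and the additional equations are $\bar c_b=o_b=1$. When the lower blocks are empty, elimination of the fixed variables gives (3.2) with $\kappa=(r-b+1)/(4r)$. Thus Step 4 is covered by Lemma 3.1.

Step 3 ends at the starting set of the element $d$ held by block $b$, and its level tends to $q(d)$. At the starting set, $\lambda_\alpha=\theta$ and $\lambda_1=\dots=\lambda_{m_0}=\lambda_\gamma=0$. The reduced derivative is therefore $\theta$ for $s_\alpha^+$ and $\theta/(8r)$ for each leaving variable of a lower block. On the level set $\Phi_\alpha\le1$. This gives $\alpha_b\le1$, so that (3.1) applies. It also gives $\sum_{b'}\bar c_{b'}\le8r$, so that $\Phi_i\ge-16r$ and $s_i^->0$. Hence (2.2) holds.

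Suppose finally that $x_i^b$ enters. For $b'\ge b$, the variable $c_{b'}$ is active. Subtracting its vanishing derivative, we obtain
$$\frac1{\omega_{b'}}\frac{\partial E}{\partial x_j^{b'}}=\partial_jq(x^{b'})+\frac{\omega_b}{\omega_{b'}}\big(\lambda_j+o(1)\big).$$
By Lemma 3.1, the limit is at most $L-L'<-L$ for $x_i^b$, and at least $-L$ for every other variable $x_j^{b'}$ with $b'\ge b$. For $b'<b$, (4.1) and (3.3) give
$$\frac1{\omega_b}\frac{\partial E}{\partial x_j^{b'}}\longrightarrow\lambda_j-2\sum_{l\le m_0}\lambda_l+\frac{\theta}{8r}\ge L'-2m_0L>0 .$$
So no such variable can compete with $x_i^b$. □

**Lemma 4.2.** *For small $\varepsilon$, conditions (i) and (ii) of Theorem 2.1 can be met by $5r+O(1)$ rules, where the constant depends only on $q$ and $\theta$.*

Proof. On a finite sequence of regular sets, a condition "$\pi>0$ and all the variables of a given set are inactive" is again an affine inequality. It is enough to subtract from $\pi$ a large multiple of the sum of these variables.

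We first need a test for words. For $d\in D\cup\{0\}$, the linear form
$$\Delta_d=f^{\mathrm T}x-2d^{\mathrm T}Kx+(d^{\mathrm T}Kd)\,o$$
vanishes on an empty block. On a block holding $x$ it equals $(x-d)^{\mathrm T}K(x-d)$. This is positive for $x\ne d$, because the values of $q$ are distinct.

Number the blocks of a group downwards by $(1),\dots,(B)$. For $W=(d_1,\dots,d_j)$ and small $\delta'>0$, the form
$$\delta'o_{(1)}-\sum_{l\le j}\Delta_{d_l}\big(x^{(l)},o_{(l)}\big)-\big(o_{(1)}-o_{(j)}\big)-\sum_{l>j}o_{(l)}$$
is zero on an empty group, positive on a group holding $W$, and negative on a group holding another word. Sum these forms over the groups, with weights increasing rapidly downwards. The sum $\pi_W$ is positive if the lowest nonempty group holds $W$, and negative if it holds another word. These signs persist for small $\varepsilon$.

The list consists of four parts, in this order.

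1. Take each set $Y$ of shared variables that is the active one when a shared variable $k$ enters in Step 1 or in parts (B)–(D). The set $Y$ determines $k$. The rule names $k$ if all the shared variables outside $Y$ are inactive. Order these rules by increasing $|Y|$.
2. For each $b$, name $\gamma_b$ if $\alpha_b>0$ and $s_\gamma^\pm$ are inactive.
3. For each $W$ with a successor, name the first vertex variable of its polygon if $\pi_W>0$ and both $s_\alpha^+$ and all $y_t$, $t\ne0$, are inactive.
4. These rules require all $\alpha_b$ and all $y_t$, $t\ne0$, to be inactive. For $b=r,\dots,1$, name $c_b$, then $o_b$, and then $\alpha_b$ under the further condition $x^b=0$. Afterwards, for $b=2,\dots,r$ with $b-1$ in the same group, name $\alpha_b$ if $f^{\mathrm T}x^{b-1}>f^{\mathrm T}x^b$.

We verify (i). A rule of part 1 can apply only if $Y$ contains all the active shared variables. At a set which has its own rule in part 1, that rule therefore comes first. No rule of part 1 applies at any other set. Indeed, a set $Y$ containing $y_0$ omits $s_\gamma^+$, and two variables $y_t,y_{t+1}$ are active together only at their own crossing.

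At the crossing where $\gamma_b$ enters, part 2 names it. At the crossings where some $x_i^b$ enters, no rule applies and Lemma 4.1 takes over. At a starting set, part 3 selects the right polygon. At the beginning of Steps 2 and 3, and between the two additions of Step 2, part 4 names the prescribed variable.

We verify (ii) by going through the deletions.

- After Step 3, the deleted variables can be named only by parts 1 and 4, which do not apply.
- After (A), the applicable rules can name only $y_2$ and $s_\gamma^-$.
- A vertex variable that has just left is named only when its own predecessor is the sole active $y$-variable.
- At a crossing, the only applicable rule of part 1 names the entering variable, and part 4 does not apply.
- When $\gamma_b$ leaves, $\alpha_b$ is inactive.

Parts 2 and 4 contain at most $5r$ rules, and the number of the others is bounded independently of $r$. □

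**Theorem 4.1.** *Let a problem (1.1) with $m_0$ functions and $n_0$ variables have $B$ regular sets. There is a constant $C$ with the following property. For every multiple $r$ of $B$, there are a problem with at most $r(m_0+9)+C$ functions, at most $r(n_0+8)+C$ variables, $f=0$ and unit $G$, and a starting index, for which every realization of Steps 1–3 of Section 1 produces at least $(B/3)^r$ iterates.*

Proof. The function (4.2) has $r(m_0+4)+O(1)$ variables, and its Hessian has rank at most $r(n_0+3)+O(1)$. Apply Theorem 2.1 with Lemmas 4.1 and 4.2, and use $B!\ge(B/3)^B$. □

## 5. NUMBER OF STEPS OF THE DUAL METHOD

All logarithms are binary, and $h(t)=-t\log t-(1-t)\log(1-t)$.

**Theorem 5.1.** *For every $\nu\in(0,1]$, the limits*
$$\beta(\nu)=\lim\frac{\log T(m,n)}m=\lim\frac{\log B(m,n)}m\qquad(m\to\infty,\ n/m\to\nu)$$
*exist and coincide. Moreover, (1.4) holds.*

Proof. Fix $(m_0,n_0)$ and take the largest admissible $r$ in Theorem 4.1. Along any sequence with $n/m\to\nu$,
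$$\liminf\frac{\log T(m,n)}m\ge\big(\log B(m_0,n_0)-2\big)\min\Big(\frac1{m_0+9},\frac\nu{n_0+8}\Big).$$
Now let $m_0\to\infty$ along any sequence with $n_0/m_0\to\nu$. The lower limit for $T$ is thus at least the upper limit for $B$, and (1.3) gives the first assertion.

Since $B(m,n)=B(m,m)$ for $n\ge m$, it is enough to prove (1.4) for $n\le m$. If it failed, it would fail along a sequence with $n/m\to\nu\in[0,1]$. The case $\nu>0$ has just been excluded. For $\nu=0$ we have $B(m,n)=2^{o(m)}$ by (1.3). □

The binomial sum in (1.3) has the exponent $h(\min(\nu,1/2))$. The next theorem compares $\beta$ with it.

**Theorem 5.2.** (a) *For every integer $p\ge2$,*
$$\beta\Big(\frac2p\Big)\ge\frac1p\log\Big(1+\frac{p(p+1)}2\Big).$$
*In particular, $2^{\beta(1/2)}\ge11^{1/4}>1.82$, $\ 2^{\beta(2/3)}\ge7^{1/3}>1.91$, and $\beta(1)=1$.*

(b) *For $0<\nu<2/3$ we have $\beta(\nu)<h(\min(\nu,1/2))$.*

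Proof. (a) In each of $r$ mutually orthogonal planes take $p$ pairwise nonparallel unit vectors $a_i$. Give them the same small value $f_i=\delta>0$, add $a_0=0$, $f_0=0$, and let $G$ be the unit matrix. Choose at most two vectors from every plane, together with the index $0$. A single chosen vector has the multiplier $\delta$, and both members of a pair have $\delta/(1+a_i^{\mathrm T}a_j)>0$. The remaining multiplier $u_0$ is positive for small $\delta$. Hence $B(pr+1,2r)\ge(1+p(p+1)/2)^r$, and Theorem 5.1 applies.

(b) Regular sets survive small perturbations. We may thus assume that the hyperplanes $z=f_i+a_i^{\mathrm T}s$ in $\mathbb R^{n+1}$ are in general position. For a regular $I$, let $U(I)=\{i\notin I:v_i\ge0\}$. Put $p=\min(\nu,1/2)$ and fix a small $\lambda>0$.

First consider the sets with $|U(I)|\ge\lambda m$. Choose $S\subset M$ by taking each index independently with probability $p$. If $I\subset S\subset I\cup U(I)$, then $u^I$ solves the dual problem restricted to $S$. The primal solution is unique and its active gradients are affinely independent, so $S$ determines $I$. These events are therefore disjoint, and
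$$\sum_Ip^{|I|}(1-p)^{m-|I|-|U(I)|}\le1 .$$
Since $|I|\le n+1$, we have $p^{|I|}(1-p)^{m-|I|}\ge2^{-h(p)m-o(m)}$. The number of sets under consideration is at most $2^{h(p)m+o(m)}(1-p)^{\lambda m}$.

For the other sets there are at most $2^{h(\lambda)m}$ choices of $U=U(I)$. Fix one. The primal point of $I$ belongs to the polyhedron
$$\{(s,z):\ z\le f_i+a_i^{\mathrm T}s,\ i\notin U\},$$
and exactly the constraints of $I$ are tight there. Distinct sets thus give distinct faces.

Put $n'=n+1$. After factoring out the lineality space and truncating by one inequality, we can use the upper bound theorem [9]. It bounds the number of faces by that of the polar of the cyclic $n'$-polytope with $m+1$ vertices, which is at most
$$2\sum_{i\le n'/2}\binom{m-n'+i}{i}2^{\,n'-i}.$$
The terms increase with $i$, because $n'/2<m-n'$. With $t=\nu/2$, the sum is $2^{\varphi m+o(m)}$, where
$$\varphi=t+(1-t)\,h\Big(\frac t{1-t}\Big)=h(2t)+3t-h(t).$$

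For $1/2\le\nu<2/3$, the first expression gives $\varphi<1$. For $\nu\le1/2$, concavity and $h(1/4)>3/4$ give $h(t)>3t$, so the second expression gives $\varphi<h(\nu)$. In both cases $\varphi<h(p)$. For small $\lambda$ it follows that
$$\beta(\nu)\le\max\{h(p)+\lambda\log(1-p),\ h(\lambda)+\varphi\}<h(p).\qquad\square$$

By Theorem 5.1, any exponential improvement of the bound on the number of steps must come from a better count of the regular sets. Theorem 5.2(b) is such an improvement. We have not determined $\beta(\nu)$ for $0<\nu<1$, and the proof gives no rate for the term $o(m)$ in (1.4). The examples are very badly scaled, so they say nothing about well-conditioned subproblems.
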